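# Finding Zeros at Every Sparsity Level: The Error Law of Greedy Hole Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-detection one-step thresholding (ZD-OST) declares empty the $\theta$ entries of a signal whose columns correlate least with the measurements. Yoo, Xie, Harms, Bajwa and Calderbank bounded its error probability for strong, sparse signals and left the case of many non-zero entries open. We show that, for every matrix of polylogarithmically small coherence and every signal, ZD-OST errs as it would on independent scalar Gaussian channels. The comparison holds for every sparsity level and every $\theta$, with vanishing relative error apart from a very small additive term. For random supports and a class of matrices containing the Kerdock frames, it gives closed forms for the error probability and the mean false-discovery proportion. Counterexamples show that neither additional hypothesis of the random-support result can be dropped.

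**Index Terms:** Zero-Detection, White-Space Detection, One-Step Thresholding, Coherence, Order Statistics.

## I. Introduction

Compressed sensing [2] recovers a vector with $k$ non-zero entries out of $p$ from $n\ll p$ linear measurements. Some applications need much less than recovery. A radio looking for white space needs only a few idle channels, and it needs them even when the spectrum is too crowded to reconstruct.

Yoo et al. [1] proposed ZD-OST for this task and analyzed it with the statistical orthogonality condition of [3]. Their argument separates all zero entries from all non-zero entries. It therefore needs a per-entry signal-to-noise ratio of order $\log p$ and $k=O(n/\log p)$, and they asked for a theory covering large $k$. The screening guarantees of Ahmed and Bajwa [4] concern the same ranking and have the same two restrictions. Sharma and Murthy [5] studied information-theoretic limits of finding inactive entries, and Zeinalkhani and Banihashemi [6] used sparse sensing graphs. For random matrices, Fletcher, Rangan and Goyal [7] gave conditions for exact support recovery by thresholding. The closest precedent for our result is the scalar-channel description of the matched filter by Reeves and Gastpar [8]; see also [9]. It gives limiting fractions of errors for random matrices when $k$, $n$ and $p$ are proportional. Such limits do not determine which entry has the smallest correlation, nor the size of a vanishing error probability.

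Here we prove a scalar-channel description that holds for deterministic matrices, resolves single ranks, and is accurate in relative terms. For example, take a Kerdock frame and a randomly placed signal whose $k$ non-zero entries have a common modulus and sum to zero. Under the conditions of Sec. IV, the error probability for $\theta=1$ satisfies

$$
P_e\sim\frac{ke^{-\lambda}}{p-k+ke^{-\lambda}},\qquad \frac1\lambda=\frac1{\mathsf{SNR}_{\min}}+\frac{k}{n+1}. \tag{I.1}
$$

Sec. II gives the models and the algorithm, Sec. III the guarantees, Sec. IV examples, and Sec. V the conclusion. The proofs are in Appendices A and B. They use two theorems on permanents, due to Barvinok [10] and to Carlen, Lieb and Loss [11]. Passing from a zero-free region to Gaussian estimates is an established method (see [12]), and scalar moderate deviations for permutation sums are known [13]. Our intermediate bound on centered products is in the spirit of Taqqu's Gaussian moment estimates [14]. Poisson behavior of smallest moduli was proved for random trigonometric polynomials in [15], [16].

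## II. Problem Formulation and Algorithms

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $d\in\{1,2\}$ be its real dimension. A *standard* Gaussian is $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$ accordingly. Write $[p]=\{1,\dots,p\}$, with $p\ge2$. A signal $x\in\mathbb F^p$ has support $\mathcal I$ of size $k$ and zero-support $\mathcal E=[p]\setminus\mathcal I$.

### A. Measurement Models

We observe

$$
y=Ax+w,
$$

where $A\in\mathbb F^{n\times p}$ has unit-norm columns $a_i$. The entries of $w/\sigma$, with $\sigma>0$, are independent standard Gaussians, independent of $x$.

*1) Fixed-signal model:* The vector $x$ is deterministic and arbitrary.

*2) Random-support model:* As in [1], [3], we fix $z\in\mathbb F^p$ and set $x_{\pi(l)}=z_l$ for a uniform permutation $\pi$. We name selected entries by their labels, so position $\pi(l)$ is called $l$. Thus $\mathcal I=\{l:z_l\ne0\}$.

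### B. Zero Detection Algorithm

**Algorithm 1 (ZD-OST [1]).**

1. Given $y$, $A$ and $\theta$, compute the scores $s=A^*y$.
2. Return the set $\hat{\mathcal E}$ of the $\theta$ indices with smallest $|s_i|$.

The *scalar model* with centers $c_1,\dots,c_p\in\mathbb F$ and scale $\tau>0$ has scores

$$
s_l^\circ=c_l+\tau\xi_l,
$$

where the $\xi_l$ are independent standard Gaussians. Let $\hat{\mathcal E}^\circ$ be the result of applying step 2 to these scores.

## III. Performance Guarantees

We use the metrics of [1]:

$$
\mathsf{FDP}=|\hat{\mathcal E}\cap\mathcal I|/\theta,\qquad P_e=\mathbb P\{\hat{\mathcal E}\cap\mathcal E=\emptyset\}.
$$

### A. Performance Guarantees for ZD-OST

Put $H=A^*A-I$ and $h=H\mathbf 1$, and let $\|\cdot\|_{\max}$ denote the largest modulus of a matrix entry. The worst-case and average coherence are

$$
\mu=\|H\|_{\max},\qquad \nu=\|h\|_\infty/(p-1).
$$

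Also write $x_{\min}=\min_{i\in\mathcal I}|x_i|$ for the smallest non-zero modulus, and $\mathsf{SNR}_{\min}=x_{\min}^2/\sigma^2$.

For the random-support model, define

$$
\bar z=\frac1p\sum_l z_l,\qquad v=\frac{\sum_l|z_l-\bar z|^2}{p-1},\qquad v'=\frac{\sum_l(z_l-\bar z)^2}{p-1}.
$$

The covariance of $x$ is $v(I-\mathbf{11}^T/p)$. Hence the disturbance $s-x=Hx+A^*w$ has mean $\bar zh$ and covariance

$$
\Sigma=\sigma^2(I+H)+v(H^2-hh^*/p).
$$

For $\mathbb F=\mathbb C$, its pseudo-covariance is $\Sigma'=v'(HH^T-hh^T/p)$.

**Definition 1 (Whiteness).** Let $b\in\mathbb F$ and $\tau>0$. The triple $(A,z,\sigma)$ is *$(b,\tau,\varepsilon)$-white* if

$$
\|\bar zh-b\mathbf 1\|_\infty\le\varepsilon\tau,\qquad \|\Sigma-\tau^2I\|_{\max}\le\varepsilon\tau^2,
$$

and, when $\mathbb F=\mathbb C$, also $\|\Sigma'\|_{\max}\le\varepsilon\tau^2$.

This condition involves only first and second moments. Sec. IV verifies it for standard matrices.

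**Theorem 1.** *There is an absolute constant $L_0$ with the following property. Let $L\ge\max\{L_0,\log p\}$ be an integer, put $\varepsilon=L^{-300}$, and assume $\mu\le\varepsilon$. Consider either of these settings.*

1. *The signal $x$ is fixed. Set $c=A^*Ax$ and $\tau=\sigma$.*
2. *The support is random, $(A,z,\sigma)$ is $(b,\tau,\varepsilon)$-white, and $\mu\|z\|_\infty\le\varepsilon\sigma$. Set $c_l=z_l+b$.*

*Then for every $k$, every $\theta\in[p]$, every $J\subseteq[p]$ and every integer $1\le m\le L$,*

$$
\Big|\mathbb P\{|\hat{\mathcal E}\cap J|\ge m\}-\mathbb P\{|\hat{\mathcal E}^\circ\cap J|\ge m\}\Big|
\le\frac1L\,\mathbb P\{|\hat{\mathcal E}^\circ\cap J|\ge m\}+e^{-2L}. \tag{III.1}
$$

*Moreover, let $\omega_l=\exp(-d|c_l|^2/(2\tau^2))$ and $\Omega=\sum_l\omega_l$. If $\Omega\ge\theta L^9$, then*

$$
\mathbb E\,\mathsf{FDP}=\big(1+O(L^{-1})\big)\frac{\sum_{l\in\mathcal I}\omega_l}{\Omega}+O(e^{-L}). \tag{III.2}
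$$

*If in addition $\theta\le L$, then*

$$
P_e=\big(1+O(L^{-1})\big)\frac{\theta!}{\Omega^\theta}\sum_{S\subseteq\mathcal I,\ |S|=\theta}\ \prod_{l\in S}\omega_l+O(e^{-L}). \tag{III.3}
$$

*All implied constants are absolute.*

*Remarks:*

(a) Taking $J=\mathcal I$ in (III.1) gives the tail of the number of false discoveries. With $m=1$ and $\theta=p-k$, it gives the probability that exact support recovery fails. Taking $m=1$ and $J$ to be a set of largest entries gives the event behind the FDP bound of [1, Theorem 1].

(b) In setting 2 with $b=0$, each zero entry has weight $1$. Formulas (III.2) and (III.3) then apply to all $k\le p-\theta L^9$, with no lower bound on $\mathsf{SNR}_{\min}$.

(c) The proof of [1, Theorem 1] requires

$$
x_{\min}>4\sigma\sqrt{\log p}+16\mu\|x\|_2\sqrt{\log p}, \tag{III.4}
$$

and its bound on $P_e$ is never below $\sqrt{2/\pi}\,p^{-1}$. The printed statement has $\sqrt{\mathsf{SNR}}$ where the proof gives $\|x\|_2/\sigma=\sqrt{n\,\mathsf{SNR}}$. We compare with the version that the proof supports; Sec. IV shows that the factor $\sqrt n$ matters.

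(d) Condition (III.4) forces $\mu^2<1/(256k\log p)$. Setting 1 therefore covers every signal allowed by (III.4) with $k\ge L^{600}$, and this threshold can be taken polylogarithmic in $p$. For smaller $k$, [1] permits coherences that Theorem 1 does not. The exponent $300$ is not optimized, so the theorem is of asymptotic rather than numerical use.

### B. Limits of the Guarantee

The condition $\mu\|z\|_\infty\le\varepsilon\sigma$ asks the noise to dominate the interference from *one* entry. The total interference may be far larger than the noise. The next theorem shows that this noise level is correct up to powers of $\log p$. It also shows that small $\mu$ and $\nu$ cannot replace whiteness.

**Theorem 2.** *Take $\mathbb F=\mathbb R$, $\theta=1$ and random supports, and fix $\alpha\in(0,1)$. The following hold along an infinite sequence of dimensions $p$.*

1. *There are a tight frame with $n=p/2$ and $\mu=(p-1)^{-1/2}$, and a vector $z$ with $k=\alpha p+O(1)$ non-zero entries, all $\pm1$, that are $(0,\sqrt{\sigma^2+v},O(p^{-1/4}))$-white for every $\sigma$. If $\mu(\log p)^{301}\le\sigma=o(1)$, then*
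$$
P_e\to\frac{\alpha e^{-1/(2\alpha)}}{1-\alpha+\alpha e^{-1/(2\alpha)}}.
$$
*If instead $\sigma\le\mu/(30\sqrt{\log p})$, then $P_e\to1$.*

2. *There is a matrix with $n=p/2+1$, $\mu=O(p^{-1/8})$ and $\nu=O(\sqrt{\log p}/p)$ such that $\liminf P_e>0$ when $\sigma=p^{-1/16}$ and $z$ has $k=\lfloor p^{1/4}\rfloor$ non-zero entries, all equal to $1$.*

In part 1, reducing the noise makes ZD-OST fail. In part 2, the coherence and noise hypotheses of Theorem 1 hold, but (III.3) with $b=0$ would give $P_e=O(k/p)$ for any $\tau$.

## IV. Examples

*Tight frames.* Suppose $AA^*=(p/n)I$ and $p\ge2n$. Put $\rho=p/n-1$ and $\tau^2=\sigma^2+v\rho$. Then $H^2=\rho I+(\rho-1)H$, so

$$
\Sigma-\tau^2I=\big(\sigma^2+v(\rho-1)\big)H-v\,hh^*/p.
$$

Since $|h_i|\le p\nu$, $p/\rho\le2n$ and $|v'|\le v$, whiteness holds whenever

$$
\varepsilon\ge\mu+2n\nu^2+\frac{\|\bar zh-b\mathbf 1\|_\infty}{\tau}+(d-1)\frac{|v'|\,\|HH^T\|_{\max}}{\tau^2}. \tag{IV.1}
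$$

The third term vanishes for a suitable $b$ if $\bar z=0$ or $h$ is constant. The last term is at most $|v'|/v$, by Cauchy–Schwarz.

*Kerdock frames [17].* Let $n=2^r$ and $p=n^2$. The columns are

$$
n^{-1/2}\big(\mathrm i^{\,t^TPt+2u^Tt}\big)_{t\in\{0,1\}^r}.
$$

Here $u\in\{0,1\}^r$, and $P$ ranges over $n$ binary symmetric matrices whose pairwise differences are nonsingular modulo $2$. The frame is tight and $\mu=n^{-1/2}$.

Let $e_0$ be the coordinate vector at $t=0$. Summing over $u$ gives $A\mathbf 1=n^{3/2}e_0$. Thus $h=(n-1)\mathbf 1$ and $\nu=1/(n+1)$. For $t\ne0$, the map $P\mapsto Pt$ is a bijection modulo $2$, so

$$
AA^T=\operatorname{diag}\Big(\sum_P(-1)^{t^TPt}\Big)=n\,e_0e_0^T.
$$

It follows that $(I+H)(I+H)^T=\mathbf{11}^T$ and $\|HH^T\|_{\max}\le3$. By (IV.1), *every* $z$ and $\sigma$ give an $O(n^{-1/2})$-white triple, with

$$
b=(n-1)\bar z,\qquad \tau^2=\sigma^2+(n-1)v.
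$$

Take $L=\lceil\log^2p\rceil$. For large $n$, the only remaining hypothesis in setting 2 is $\|z\|_\infty^2/\sigma^2\le nL^{-600}$. It can be enforced by adding independent Gaussian noise to $y$.

Now let the non-zero entries have a common modulus and sum to zero. Then (III.3) gives (I.1), with additive error $O(p^{-\log p})$, for all $k\le p-L^9$. This has several consequences.

- Under (III.4) we have $\lambda\ge16\log p$, so $P_e=O(p^{-16})$. The bound in [1] is of order at least $p^{-1}$.
- For $k=o(p)$, error $(1+o(1))/p$ is reached at $\lambda=\log k$.
- For $k=n$ and $\mathsf{SNR}_{\min}=64\log p$, we get $P_e\sim1/(e\sqrt p)$. The printed form of [1, Theorem 1] would give $O(1/p)$, so the correction in Remark (c) is necessary.
- For $k/n\to\infty$, we get $P_e\sim k/p$, the error of a blind guess.

*Bernoulli matrices.* Let $\mathbb F=\mathbb R$ and $n\le p$, and let $A$ have independent uniform entries $\pm n^{-1/2}$. Given $a_i$ and $a_j$, the products $H_{il}H_{lj}$ for $l\ne i,j$ are independent, with mean $a_i^Ta_j/n$ and subexponential norm $O(1/n)$. The Bernstein and Hoeffding inequalities show that, with probability $1-O(1/p)$,

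$$
\Big\|H^2-\tfrac{p-1}{n}I\Big\|_{\max}=O\Big(\frac{p\mu+\sqrt{p\log p}}n\Big),\quad
\mu=O\Big(\sqrt{\tfrac{\log p}{n}}\Big),\quad
\|h\|_\infty=O\Big(\sqrt{\tfrac{p\log p}{n}}\Big).
$$

For $v>0$, every such realization is white with $b=0$, $\tau^2=\sigma^2+v(p-1)/n$, and error $O\big(\sqrt{\log p/n}+|\bar z|\sqrt{\log p/v}\big)$.

## V. Conclusion

Under the hypotheses of Theorem 1, ZD-OST has the error probabilities of independent scalar channels at every sparsity level and every output size. For short output lists, an entry is selected with probability proportional to a Gaussian weight. This answers the large-$k$ question of [1] for a class of matrices that includes the Kerdock frames used there. We have not determined the optimal powers of $\log p$ in the hypotheses, and we have not treated group thresholding.

## Appendix A: Proof of Theorem 1

Set

$$
R=L^{14},\qquad M=R^6,\qquad \eta=R^{-2}.
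$$

Then $\varepsilon\le R^{-21}$ and $p\le e^L$. The letter $C$ denotes absolute constants, and all estimates are for sufficiently large $L$.

Identify $\mathbb F$ with $\mathbb R^d$, and rescale the signal and noise so that $\tau=\sqrt d$. The noise in the scalar model is then standard normal in $\mathbb R^d$. We write $\gamma$ for the standard normal law, or its density, in any dimension. For complex vectors, $\zeta\cdot\zeta'$ is the bilinear product and $|\zeta|$ is the Euclidean norm.

Let $X_l$ be the score of entry $l$ minus $c_l$. We first show that, for every $S\subseteq[p]$ with $1\le|S|\le R$ and all Borel sets $B_l\subseteq\mathbb R^d$ with $f_l=\gamma(B_l)$,

$$
\Big|\mathbb E\prod_{l\in S}\big(\mathbf 1\{X_l\in B_l\}-f_l\big)\Big|\le\eta^{|S|}\prod_{l\in S}\min(f_l,1-f_l)+e^{-R^3}. \tag{A.1}
$$

The comparison (III.1) is then deduced from (A.1).

### A. An analytic criterion

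**Lemma 1.** *Let $X=(X_l)_{l\in S}$ consist of $q$ blocks in $\mathbb R^d$, where $1\le q\le R$. Suppose $\varphi(\zeta)=\mathbb Ee^{\zeta\cdot X}$ is entire and satisfies:*

- *(i) $|\varphi(\zeta)e^{-\zeta\cdot\zeta/2}|\le2$ for complex $|\zeta|\le4M$;*
- *(ii) $|\varphi(\mathrm it)|\le\exp(-M-e^{-R}|t|^2)$ for real $|t|\ge M$.*

*Then (A.1) holds for $S$.*

*Proof.* Put $D=dq\le2R$. For $T\subseteq S$, let $P_T$ be the law of $X$ after the blocks outside $T$ are replaced by independent standard normals. The expectation in (A.1) is the mass of $\prod_lB_l$ under the signed measure

$$
\mathcal D=\sum_{T\subseteq S}(-1)^{q-|T|}P_T.
$$

Its Fourier transform is $e^{-|t|^2/2}\Psi(\mathrm it)$, where

$$
\Psi(\zeta)=\sum_{T\subseteq S}(-1)^{q-|T|}\varphi(\zeta_T)e^{-\zeta_T\cdot\zeta_T/2}
$$

and $\zeta_T$ is $\zeta$ with the blocks outside $T$ set to zero.

The function $\Psi$ vanishes whenever one block is zero. Its homogeneous Taylor components $\Psi_j$ therefore vanish for $j<q$. Cauchy's estimate on complex lines and (i) give

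$$
|\Psi_j(\zeta)|\le2^{q+1}\big(|\zeta|/(4M)\big)^j\qquad\text{for all }\zeta. \tag{A.2}
$$

Let $\Phi=\sum_{q\le j\le R^4}\Psi_j$. For $|t|\le2M$, (A.2) gives $|\Psi(\mathrm it)-\Phi(\mathrm it)|\le2^{q+1-R^4}$. For $|t|>2M$, it gives

$$
|\Phi(\mathrm it)|\le2^{q+2}\big(|t|/(2M)\big)^{R^4}\le e^{|t|}.
$$

In this outer region, $e^{-|t|^2/2}|\Phi(\mathrm it)|$ is thus at most $\exp(-M-e^{-R}|t|^2)$. The transform of each $P_T$ obeys the same bound: use (ii) if $|t_T|\ge M$, and otherwise use $|t_{S\setminus T}|^2\ge3|t|^2/4$. Consequently,

$$
\int e^{-|t|^2/2}|\Psi(\mathrm it)-\Phi(\mathrm it)|\,dt
\le2^{q+1-R^4}(2\pi)^{D/2}+(2^q+1)e^{-M}(\pi e^R)^{D/2}\le e^{-R^4/2}.
$$

By Fourier inversion and completion of the square, $\mathcal D$ has a density uniformly within $e^{-R^4/2}$ of

$$
\gamma(u)\,\mathbb E\,\Phi(u+\mathrm iZ),\qquad Z\sim\mathcal N(0,I_D).
$$

On the cube $\|u\|_\infty\le R^2$, and for $j\le R^4$,

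$$
(\mathbb E|u+\mathrm iZ|^j)^{1/j}\le\sqrt D\,R^2+\sqrt{D+j}\le R^3.
$$

Hence (A.2) gives $|\mathbb E\Phi(u+\mathrm iZ)|\le2^{q+2}(4R^3)^{-q}\le\eta^q$ on the cube.

The cube has volume at most $(2R^2)^{2R}$. By (i) and Chernoff's bound, each $P_T$ gives its complement mass at most $4De^{-R^4/2}$. Therefore

$$
\Big|\mathcal D\Big(\prod_lB_l\Big)\Big|\le\eta^q\prod_lf_l+e^{-R^3}.
$$

Replacing a set $B_l$ by its complement only changes the sign of the expectation. This proves (A.1). ∎

### B. Verification of the criterion

We use three published facts about $N\times N$ complex arrays.

- If $|F_{lj}-1|\le0.195$ for all $l,j$, then $\operatorname{per}F\ne0$ [10, Theorem 1.3].
- Every $F$ satisfies $|\operatorname{per}F|/N!\le\prod_l\big(N^{-1}\sum_j|F_{lj}|^2\big)^{1/2}$ [11, Theorem 1.1].
- If $(u_{lj})$ has zero row and column sums, $N\ge2$, and $\pi$ is uniform, then $\mathbb E|\sum_lu_{l\pi(l)}|^2=(N-1)^{-1}\sum_{l,j}|u_{lj}|^2$ [18].

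**Lemma 2.** *Let $(u_{lj})$ have zero row sums and satisfy $|u_{lj}|\le\alpha\le1/20$. Put $T=\sum_lu_{l\pi(l)}$ and $V=N^{-1}\sum_{l,j}|u_{lj}|^2$. Then*

$$
\mathbb Ee^T=\exp\big(\tfrac12\mathbb ET^2+E\big)\qquad\text{with }|E|\le80\alpha V.
$$

*Proof.* Let $r=1/(10\alpha)\ge2$. On the disc $|\lambda|\le r$, the function $\mathbb Ee^{\lambda T}=\operatorname{per}(e^{\lambda u_{lj}})/N!$ has no zeros, because $e^{0.1}-1<0.195$. Its analytic logarithm $g$ satisfies $g(0)=g'(0)=0$ and $g''(0)=\mathbb ET^2$.

Apply the permanent inequality, the zero row sums, and $e^t\le1+t+t^2$ for real $|t|\le1$. They give $\operatorname{Re}g\le2r^2V$ on the disc. By Carathéodory's coefficient inequality, the $j$th Taylor coefficient of $g$ has modulus at most $4Vr^{2-j}$. The sum of these bounds over $j\ge3$ is at most $8V/r=80\alpha V$. ∎

We now verify Lemma 1 in setting 2. Put $\beta=\sigma/\tau$. Since

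$$
\sigma^2\le\Sigma_{ii}\le\sigma^2+p\mu^2\|z\|_\infty^2,
$$

whiteness and the noise condition give $1/(2p)\le\beta^2\le2$.

Fix $S$ with $|S|=q\le R$, and condition on the positions $\pi(l)=i_l$ for $l\in S$. The conditioned permutation can be generated from an unconditioned one by successively moving these labels into place. This takes at most $q$ transpositions, and each changes every coordinate of $Hx$ by at most $4\mu\|z\|_\infty$.

Let $X'$ consist of the disturbances at the positions $i_l$, minus $b$, under the unconditioned permutation and the same noise. The coupling gives $|X-X'|\le CR^{3/2}\varepsilon$. Whiteness gives $|\mathbb EX'|+\|\operatorname{Cov}X'-I\|_{\rm op}\le CR\varepsilon$. Thus, under the conditioning,

$$
|\mathbb EX|+\|\operatorname{Cov}X-I\|_{\rm op}\le R^2\varepsilon. \tag{A.3}
$$

Write $X-\mathbb EX=Y+Z'$. Here $Z'$ is the Gaussian noise term, and $Y$ is the centered contribution of the labels outside $S$. These two vectors are independent.

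The vector $Y$ is the permutation sum of the doubly centered version of the array

$$
(l,j)\longmapsto(H_{ij}z_l)_{i\in\pi(S)},\qquad l\notin S,\quad j\notin\pi(S).
$$

Every centered entry has norm at most $4\sqrt q\,\mu\|z\|_\infty\le R\varepsilon\beta$. If fewer than two labels remain, then $Y=0$.

Apply Lemma 2 to $\zeta\cdot Y$. The variance formula and (A.3) give $V\le\mathbb E|\zeta\cdot Y|^2\le2|\zeta|^2$. Hence, whenever $R\varepsilon\beta|\zeta|\le1/20$,

$$
\varphi(\zeta)=e^{\zeta\cdot\zeta/2+K(\zeta)},\qquad
|K(\zeta)|\le R^2\varepsilon(|\zeta|+|\zeta|^2)+160R\varepsilon\beta|\zeta|^3. \tag{A.4}
$$

For $|\zeta|\le4M$, this gives $|K|\le CR^{19}\varepsilon\le\log2$, which proves (i).

For real $M\le|t|\le M/\beta$, (A.4) gives $|\varphi(\mathrm it)|\le e^{-|t|^2/4}$. For $|t|\ge M/\beta$, we use the noise alone. Gershgorin's theorem gives $\operatorname{Cov}Z'\succeq\beta^2(1-q\mu)I$, so

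$$
|\varphi(\mathrm it)|\le e^{-\beta^2|t|^2/4}\le\exp\big(-M^2/8-|t|^2/(16p)\big).
$$

These two bounds prove (ii). Lemma 1 gives (A.1) for every choice of the positions $i_l$, and averaging removes the conditioning.

In setting 1, the same argument applies with $Y=0$ and $\beta=1$. No conditioning is needed, and (A.3) follows from $\mu\le\varepsilon$.

### C. Counting small scores

**Lemma 3.** *Consider the indicators $I_l=\mathbf 1\{X_l\in B_l\}$ for $l$ in any subset of $[p]$, with $0<f_l<1$. Put $V=\sum_l\min(f_l,1-f_l)$. Let $\mathbb P^\circ$ make the indicators independent with means $f_l$.*

*(a) If $V\le R/100$, every event $E$ determined by the indicators satisfies*

$$
|\mathbb P(E)-\mathbb P^\circ(E)|\le(2/R)\,\mathbb P^\circ(E)+e^{-R}.
$$

*(b) If $V\ge R/200$, the event $|\sum_l(I_l-f_l)|\ge V/L^5$ has probability at most $e^{-10L}$ under both laws.*

*Proof.* (a) By complementing indicators, assume $f_l\le1/2$. Write $f_T=\prod_{l\in T}f_l$ and $\mathcal B=\{l:I_l=1\}$. By (A.1), for $|S|\le R$ there is a real number $\kappa_S$ within $e^{-R^3}$ of $\mathbb E\prod_{l\in S}(I_l-f_l)$ such that $|\kappa_S|\le\eta^{|S|}f_S$. Take $\kappa_\emptyset=1$, and define the signed measure

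$$
Q=\sum_{|S|\le R}\kappa_S\bigotimes_{l\in S}(\delta_1-\delta_0)\otimes\bigotimes_{l\notin S}\operatorname{Bernoulli}(f_l).
$$

For every configuration $B$ with $|B|<R$,

$$
\Big|\frac{Q\{\mathcal B=B\}}{\mathbb P^\circ\{\mathcal B=B\}}-1\Big|
\le(1+\eta)^{|B|}\prod_{l\notin B}(1+2\eta f_l)-1\le\frac2R. \tag{A.5}
$$

Moreover,

$$
Q\{\mathcal B\supseteq T\}=\sum_{S\subseteq T,\ |S|\le R}\kappa_Sf_{T\setminus S}.
$$

This has modulus at most $(1+\eta)^{|T|}f_T$. For $|T|\le R$, it differs from $\mathbb P\{\mathcal B\supseteq T\}$ by at most $2^Re^{-R^3}$.

Expand the mass of $\{\mathcal B=B\}$ by inclusion–exclusion over $T\supseteq B$, keeping the terms with $|T|<R$. For $\mathbb P$, Bonferroni's inequality bounds the remainder by the sum of the terms with $|T|=R$. For $Q$, bound all omitted terms absolutely. Each $T$ occurs for at most $2^{|T|}$ sets $B$, so

$$
\sum_{|B|<R}\big|\mathbb P\{\mathcal B=B\}-Q\{\mathcal B=B\}\big|
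\le(4(p+1))^Re^{-R^3}+2\sum_{j\ge R}\frac{(3V)^j}{j!}\le e^{-2R}.
$$

The last step uses $3e/100<e^{-2}$. A union bound over sets of size $R$ likewise shows that $|\mathcal B|\ge R$ has probability at most $e^{-2R}$ under both laws. Together with (A.5), this proves (a).

(b) Put $\bar f_l=\min(f_l,1-f_l)$, and expand the moment of order $j=10L$. For $t\ge2$ we can write

$$
(I_l-f_l)^t=\alpha_{l,t}+\alpha'_{l,t}(I_l-f_l),\qquad |\alpha_{l,t}|\le\bar f_l,\quad|\alpha'_{l,t}|\le1.
$$

Consider a term with $j_1$ indices occurring once and $j_2$ indices occurring repeatedly. By (A.1), its expectation has modulus at most $\eta^{j_1}2^{j_2}\prod\bar f_l+2^je^{-R^3}$, where the product is over its distinct indices. There are at most $j^j$ patterns of repetition, and $j_1+2j_2\le j$. Therefore

$$
\mathbb E\Big(\sum_l(I_l-f_l)\Big)^j\le\big[j(1+\eta V+\sqrt{2V})\big]^j+(2p)^je^{-R^3}.
$$

Since $V\ge L^{14}/200$, the bracket is at most $(C/L)\,V/L^5$. Markov's inequality proves (b) for $\mathbb P$. Independent indicators also satisfy (A.1), so the same proof applies to $\mathbb P^\circ$. ∎

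### D. Regularity of the scalar model

We measure magnitudes on the increasing scale $\chi(r)=r+\log r$.

**Lemma 4.** *Let $c\in\mathbb R^d$, $Z\sim\mathcal N(0,I_d)$ and $F(t)=\mathbb P\{\chi(|c+Z|)\le t\}$. Then*

$$
\tfrac14\min(F,1-F)\le F'\le LF+e^{-L^2/4}. \tag{A.6}
$$

*Consequently, for $0<\Delta\le1$,*

$$
|F(t\pm\Delta)-F(t)|\ge\tfrac\Delta8\min(F(t),1-F(t)). \tag{A.7}
$$

*Proof.* Put $\tilde F(r)=\mathbb P\{|c+Z|\le r\}$. At $t=\chi(r)$ we have $F'=r\tilde F'/(1+r)$.

The Gaussian isoperimetric inequality [19] implies that a set of Gaussian measure $f$ has Gaussian boundary measure at least $\sqrt{2/\pi}\min(f,1-f)$. Applied to a ball, this proves the lower bound for $r\ge1$.

For $r\le1$, note that $e^{r^2/2}\tilde F'(r)$ is a constant times $r^{d-1}$ times the average of $\cosh(r\,u\cdot c)$ over unit vectors $u$. It is therefore nondecreasing. Hence $\tilde F(r)\le\sqrt e\,r\tilde F'(r)$, and $F'\ge F/4$.

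For the upper bound, the divergence theorem gives

$$
r\tilde F'(r)=\int_{|u|\le r}\big(d-u\cdot(u-c)\big)\gamma(u-c)\,du
\le(d+rL)\tilde F(r)+r\,\mathbb E[|Z|;|Z|>L].
$$

Dividing by $1+r$ completes the proof of (A.6).

For (A.7), either the increment is at least $\frac12\min(F(t),1-F(t))$, or $\min(F,1-F)$ stays above this value throughout the interval. In the second case, integrate the lower bound in (A.6). ∎

### E. Proof of (III.1)

Ties have probability zero, since $\sigma>0$ and $\mu<1$. We may assume $m\le\min(\theta,|J|)$ and $\theta-m<p-|J|$. Otherwise the two probabilities in (III.1) are both $0$ or both $1$.

Let $Y_l=\chi(|c_l+X_l|)$. Let $U$ be the $m$th smallest $Y_l$ with $l\in J$, and let $W$ be the $(\theta-m+1)$th smallest with $l\notin J$. Then

$$
\{|\hat{\mathcal E}\cap J|\ge m\}=\{U<W\}.
$$

Write $\mathbb P^\circ$ for the scalar model. Under this law, let $F_l$ and $G$ be the distribution functions of $Y_l$ and $U$. By independence, $\mathbb P^\circ\{U<W\}=\mathbb E^\circ G(W)$. Put $\delta=L^{-2}$ and $\Delta=L^{-4}$.

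*Step 1: stability of $G$.* By (A.6),

$$
\begin{aligned}
G'(t)&=\sum_{l\in J}F_l'(t)\,\mathbb P^\circ\{\text{exactly }m-1\text{ indices }i\in J\setminus\{l\}\text{ have }Y_i\le t\}\\
&\le Lm\,G(t)+pe^{-L^2/4}.
\end{aligned}
$$

Since $m\le L$, integration gives

$$
G(t+\Delta)\le e^\delta G(t)+e^{-3L}. \tag{A.8}
$$

*Step 2: a grid for $U$.* The function $G$ is continuous and strictly increasing. With $K=4L^3$, choose $t_0<\dots<t_K$ such that

$$
G(t_K)=1-e^{-3L},\qquad G(t_{j+1})=(1+\delta)G(t_j).
$$

Then $G(t_0)\le e^{-3L}$. Also $\sum_{l\in J}F_l(t_K)\le24L$, because a larger mean would give $1-G(t_K)<e^{-3L}$ by Chernoff's bound. Thus Lemma 3(a) applies on $J$ at every grid point.

Let $E_j=\{t_j<U\le t_{j+1}\}$ and $g_j=\mathbb P^\circ(E_j)=\delta G(t_j)$. Subtracting the estimates at consecutive grid points, and using $6/(R\delta)\le\delta$, gives

$$
|\mathbb P(E_j)-g_j|\le\delta g_j+2e^{-R},\qquad
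\mathbb P\{U\notin(t_0,t_K]\}=O(e^{-3L}). \tag{A.9}
$$

*Step 3: the joint law.* We claim that, for all $j$ and $t$,

$$
(1-\delta)g_j\,\mathbb P^\circ\{W>t+\Delta\}-e^{-9L}
\le\mathbb P(E_j,\,W>t)\le
(1+\delta)g_j\,\mathbb P^\circ\{W>t-\Delta\}+e^{-9L}. \tag{A.10}
$$

Define

$$
N(t)=\sum_{l\notin J}\mathbf 1\{Y_l\le t\},\quad
\Lambda=\sum_{l\notin J}F_l(t),\quad
V=\sum_{l\notin J}\min(F_l(t),1-F_l(t)).
$$

Note that $W>t$ exactly when $N(t)\le\theta-m$.

Suppose first that $V\le R/200$. Apply Lemma 3(a) to all indices, with threshold $t$ outside $J$ and threshold $t_j$ or $t_{j+1}$ on $J$. Subtracting as in Step 2 gives

$$
\big|\mathbb P(E_j,\,W>t)-g_j\mathbb P^\circ\{W>t\}\big|\le\delta g_j\mathbb P^\circ\{W>t\}+2e^{-R}.
$$

This implies (A.10).

Now suppose $V>R/200$, and put $D=V/L^5$. By Lemma 3(b), under either law, $|N(t)-\Lambda|<D$ except with probability $e^{-10L}$. Under $\mathbb P^\circ$, both $N(t+\Delta)-N(t)$ and $N(t)-N(t-\Delta)$ are sums of independent indicators. Their means are at least $V/(8L^4)$, by (A.7). By Chernoff's bound, each exceeds $2D$ except with probability $e^{-10L}$.

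For the upper bound in (A.10):

- If $\theta-m\le\Lambda-D$, then $\mathbb P\{W>t\}\le e^{-10L}$.
- Otherwise $\mathbb P^\circ\{W>t-\Delta\}\ge1-2e^{-10L}$. Bound the joint probability by $\mathbb P(E_j)$ and use (A.9).

For the lower bound:

- If $\theta-m\ge\Lambda+D$, then $\mathbb P\{W\le t\}\le e^{-10L}$, and (A.9) applies.
- Otherwise $\mathbb P^\circ\{W>t+\Delta\}\le2e^{-10L}$, and the claimed lower bound is negative.

This proves (A.10).

*Step 4: summation.* The construction of the grid gives, for every real $u$,

$$
\sum_{j:\,t_j<u}g_j\le(1+\delta)G(u),\qquad
\sum_{j:\,t_{j+1}<u}g_j\ge\frac{G(u)}{1+\delta}-2e^{-3L}.
$$

On $E_j$, the event $W>t_{j+1}$ implies $U<W$, which in turn implies $W>t_j$. Summing (A.10) and using (A.9), we obtain

$$
\frac{1-\delta}{1+\delta}\,\mathbb E^\circ G(W-\Delta)-Ce^{-3L}
\le\mathbb P\{U<W\}\le
(1+\delta)^2\,\mathbb E^\circ G(W+\Delta)+Ce^{-3L}.
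$$

By (A.8), it follows that

$$
\mathbb P\{U<W\}=(1+O(L^{-2}))\,\mathbb P^\circ\{U<W\}+O(e^{-3L}).
$$

This proves (III.1).

### F. Proof of (III.2) and (III.3)

Work in the scalar model. Put $T_l=\kappa_d|s_l^\circ|^d$, where $\kappa_1=\sqrt{2/\pi}$ and $\kappa_2=1/2$. The density of $T_l$ at $t=\kappa_dr^d$ is

$$
\operatorname*{avg}_{|u|=1}e^{-|ru-c_l|^2/2}=\omega_le^{-r^2/2}\operatorname*{avg}_{|u|=1}\cosh(r\,u\cdot c_l)\le1.
$$

For $t\le t_*=L^{-6}$ we have $r\le2L^{-3}$. Treating $|c_l|\le L^2$ and $|c_l|>L^2$ separately shows that the density on $[0,t_*]$ equals

$$
(1+O(L^{-2}))\,\omega_l+O(e^{-L^4/4}). \tag{A.11}
$$

The hazard rate satisfies the same estimate, since $\mathbb P\{T_l\le t_*\}\le t_*$.

Fix $S$ with $|S|=m\le\min(\theta,L)$. Let $W'$ be the $(\theta-m+1)$th smallest $T_l$ outside $S$; it exists because $p\ge\Omega>\theta$. By independence,

$$
\mathbb P\{S\subseteq\hat{\mathcal E}^\circ\}=\mathbb E\prod_{l\in S}\mathbb P\{T_l\le W'\mid W'\}. \tag{A.12}
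$$

Regard the $T_l$ with $l\notin S$ as arrival times. Before time $\min(W',t_*)$, at most $\theta$ indices belong to $S$ or have already arrived. Since $\omega_l\le1$ and $\Omega\ge\theta L^9$, the total hazard rate of the remaining indices lies between $\Omega_-$ and $\Omega_+$, where $\Omega_\pm=(1\pm CL^{-2})\Omega$.

Thus $\min(W',t_*)$ lies stochastically between $\min(\Gamma/\Omega_+,t_*)$ and $\min(\Gamma/\Omega_-,t_*)$, where $\Gamma\sim\operatorname{Gamma}(\theta-m+1,1)$. We have $\Omega_-t_*\ge\theta L^3/2$, and

$$
\mathbb E[\Gamma^m;\Gamma>u]=\frac{\theta!}{(\theta-m)!}\,\mathbb P\{\operatorname{Gamma}(\theta+1,1)>u\}.
$$

At $u=\theta L^3/2$, the last probability is at most $2^{\theta+1}e^{-u/2}\le e^{-L^3/5}$. It follows that

$$
\mathbb P\{W'\ge t_*\}\le e^{-L^3/5},\qquad
\mathbb E\min(W',t_*)^m=(1+O(L^{-1}))\frac{\theta!}{(\theta-m)!\,\Omega^m}.
$$

Inserting (A.11) into (A.12) yields

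$$
\mathbb P\{S\subseteq\hat{\mathcal E}^\circ\}=(1+O(L^{-1}))\frac{\theta!}{(\theta-m)!}\prod_{l\in S}\frac{\omega_l}{\Omega}+O(e^{-L^3/5}). \tag{A.13}
$$

For (III.2), apply (III.1) and (A.13) to each singleton in $\mathcal I$, sum, and divide by $\theta$. For (III.3), sum (A.13) over the at most $e^{L^2}$ subsets of $\mathcal I$ of size $\theta$, and apply (III.1) with $J=\mathcal I$ and $m=\theta$. ∎

## Appendix B: Proof of Theorem 2

Take $q=5^{2j+1}$ and $p=q+1$. Let $D_j>0$ be the distance from $\sqrt q$ to the odd integers. If $D_j\le1/5$, then $D_{j+1}=5D_j$. Hence, for infinitely many $j$, some even integer $r$ satisfies $|\sqrt q-r|<4/5$. We restrict to these $j$.

Paley's construction [20] gives a symmetric $p\times p$ matrix $B$ with zero diagonal, off-diagonal entries $\pm1$, and $B^2=qI$. Conjugating by a random diagonal sign matrix and applying Hoeffding's inequality, we may assume that all row sums have modulus at most $2\sqrt{q\log p}$.

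The matrix $I+B/\sqrt q$ is twice a projection of rank $p/2$. It is therefore the Gram matrix of a real tight frame $A$ with $n=p/2$, $\mu=q^{-1/2}$ and $\|h\|_\infty\le2\sqrt{\log p}$.

*Part 1.* Choose an odd $k=\alpha p+O(1)$. For the moment, give the non-zero entries independent uniform signs. In this appendix, $\mathcal I$ denotes the set of their positions.

Without noise, the score of a zero entry is an odd multiple of $\mu$. For $i\in\mathcal I$, the noiseless score is

$$
\mu x_i(\sqrt q+S_i),\qquad S_i=\sum_{l\in\mathcal I\setminus\{i\}}B_{il}x_ix_l.
$$

We show that some $S_i$ equals $-r$ with probability tending to one.

Two distinct rows of $B$ agree in exactly half of the positions where both are non-zero. By concentration for sampling without replacement, with probability tending to one every pair of rows agrees in $(1+o(1))k/2$ positions of $\mathcal I$, uniformly over pairs. Fix such a support.

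Each $S_i$ is a sum of $k-1$ independent signs. Since $k-1$ and $r$ are even and $r^2/k\to1/\alpha$, the de Moivre–Laplace theorem gives

$$
\mathbb P\{S_i=-r\}\sim P_1:=\sqrt{2/(\pi k)}\,e^{-r^2/(2k)}.
$$

For distinct $i,i'\in\mathcal I$, condition on $x_i$ and $x_{i'}$. Then

$$
S_i=a+U+V,\qquad S_{i'}=a+U-V,
$$

where $a=B_{ii'}x_ix_{i'}$, and $U$ and $V$ are independent sums of signs. Their lengths are $(1+o(1))k/2$ and add to the odd number $k-2$.

Both $S_i$ and $S_{i'}$ equal $-r$ exactly when $V=0$ and $U=-r-a$. Reversing the sign of $x_ix_{i'}$ exchanges the two lengths, so the parities permit this event for exactly one value of $x_ix_{i'}$. Thus, uniformly over pairs,

$$
\mathbb P\{S_i=S_{i'}=-r\}\sim\frac12\cdot\frac4{\pi k}\,e^{-r^2/k}=P_1^2.
$$

Since $kP_1\to\infty$, Chebyshev's inequality proves the claim. By averaging, we can fix the signs of $z$ so that the claim holds with probability tending to one over $\pi$, and also $|\sum_lz_l|\le p^{2/3}$.

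If $\sigma\le\mu/(30\sqrt{\log p})$, then $\|A^*w\|_\infty\le\mu/15$ with probability tending to one. Every zero entry then has score of modulus at least $14\mu/15$, while some non-zero entry has score of modulus below $13\mu/15$. Hence $P_e\to1$.

For this $z$ we have $v\to\alpha$ and $|\bar z|\le p^{-1/3}$, so (IV.1) gives the asserted whiteness. If $\mu(\log p)^{301}\le\sigma=o(1)$, Theorem 1 applies with $L=\lceil\log p\rceil$, $b=0$ and $\tau^2\to\alpha$. Formula (III.3) gives the stated limit.

*Part 2.* Choose signs $u_i$ with $\sum_iu_i=0$, put $g=k^{-1/2}$, and use the columns

$$
\big(\sqrt{1-g}\,a_i,\ \sqrt g\,u_i\big).
$$

Their coherence is at most $g+q^{-1/2}$, and their off-diagonal Gram row sums are $(1-g)h_i-g$. This gives the bounds on $\mu$ and $\nu$.

Since $k/\sqrt q\to0$ and $\sigma\sqrt{\log p}\to0$, with probability tending to one the scores satisfy

$$
s_i=x_i+u_iZ+o(1)\quad\text{uniformly in }i,\qquad Z=k^{-1/2}\sum_{l\in\mathcal I}u_l.
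$$

The variable $Z$ converges in law to $\mathcal N(0,1)$. It therefore lies in $[0.9,1.1]$ with probability bounded away from zero. On that event, for large $p$, some $i\in\mathcal I$ has $u_i=-1$, and so $|s_i|\le0.1+o(1)$. Every zero entry has score of modulus at least $0.9-o(1)$. Thus $\liminf P_e>0$. ∎

## References

[1] J. Yoo, Y. Xie, A. Harms, W. U. Bajwa, and R. Calderbank, "Finding zeros: Greedy detection of holes," arXiv:1303.2048, 2013.

[2] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] W. U. Bajwa, R. Calderbank, and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," arXiv:1006.0719, 2010.

[4] T. Ahmed and W. U. Bajwa, "ExSIS: Extended sure independence screening for ultrahigh-dimensional linear models," arXiv:1708.06077, 2017.

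[5] A. Sharma and C. R. Murthy, "On finding a subset of healthy individuals from a large population," arXiv:1307.8240, 2013.

[6] Z. Zeinalkhani and A. H. Banihashemi, "Ultra low-complexity detection of spectrum holes in compressed wideband spectrum sensing," arXiv:1507.00993, 2015.

[7] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions on sparsity pattern recovery," arXiv:0804.1839, 2008.

[8] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," arXiv:1006.3128, 2010.

[9] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," arXiv:1208.5269, 2012.

[10] A. Barvinok, "Computing the permanent of (some) complex matrices," *Found. Comput. Math.*, vol. 16, 2016; arXiv:1405.1303.

[11] E. Carlen, E. H. Lieb, and M. Loss, "An inequality of Hadamard type for permanents," *Methods Appl. Anal.*, vol. 13, 2006; arXiv:math/0508096.

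[12] N. Heerten, H. Sambale, and C. Thäle, "Probabilistic limit theorems induced by the zeros of polynomials," arXiv:2207.08469, 2022.

[13] L. H. Y. Chen, X. Fang, and Q.-M. Shao, "From Stein identities to moderate deviations," *Ann. Probab.*, vol. 41, 2013.

[14] M. S. Taqqu, "Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence," *Z. Wahrsch. Verw. Gebiete*, vol. 40, 1977.

[15] O. Yakir and O. Zeitouni, "The minimum modulus of Gaussian trigonometric polynomials," arXiv:2006.08943, 2020.

[16] N. A. Cook and H. H. Nguyen, "Universality of the minimum modulus for random trigonometric polynomials," arXiv:2101.07203, 2021.

[17] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.

[18] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, 1951.

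[19] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[20] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, 1933.
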